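# A TWO-STEP GAUSS-NEWTON WERNER-TYPE METHOD FOR ARBITRARY RESIDUALS AND A SHARP BARRIER FOR DIFFERENTIABLE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Gauss-Newton-Werner method has order $1+\sqrt2$ for zero residual, but can fail when the residual is large. We ask how much of its speed must be given up to remove this restriction. For problems with a full-rank Jacobian and a Lipschitz second derivative, we show that averaging the transposed Jacobian keeps the order $1+\sqrt2$ for zero residual. With suitable fixed weights it also gives local convergence at every nondegenerate minimizer, at any prescribed subexponential rate and with no additional evaluations. We then consider all methods for overdetermined problems that leave stationary points of nonzero residual fixed and whose formulas are differentiable there. None of them has a geometric error bound at every nondegenerate minimizer. For those whose convergence factor is $O(\alpha^\theta)$ as the residual norm $\alpha$ tends to zero, we determine exactly how far the range of stability can extend. Periodic weights in our method approach this limit.

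**MSC.** 65H10, 65K05, 49M15, 41A10.

**Keywords.** Gauss-Newton method, Werner's method, local convergence, large residual, incomplete polynomials.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^j$ be open and let $F:\Omega\to\mathbb R^i$, $i\ge j$, have a Lipschitz continuous second derivative. We seek a local solution $p$ of

$$\min_{x\in\Omega} f(x):=\tfrac12F(x)^TF(x) \tag{1.1}$$

at which $J=F'(p)$ has full column rank. Write $\alpha=\|F(p)\|$. The two-step Gauss-Newton-Werner-type method (TGNWTM) is

$$z_n=\frac{x_n+y_n}2,\qquad x_{n+1}=x_n-A_nF(x_n),\qquad y_{n+1}=x_{n+1}-A_nF(x_{n+1}), \tag{1.2}$$

where $A_n=[F'(z_n)^TF'(z_n)]^{-1}F'(z_n)^T$. It extends Werner's method [17], and was analyzed by Iakymchuk, Shakhno and Yarmola [7] and by Argyros and George [1]. Their error estimate has the form

$$\|x_{n+1}-p\|\le a_1\|x_n-p\|^3+a_2\|x_n-p\|\,\|y_n-p\|+\tau\|z_n-p\|,$$

with $\tau$ proportional to $\alpha$. So the method is fast in two senses: its order is $1+\sqrt2$ for $\alpha=0$, and its convergence factor is $O(\alpha)$ for small $\alpha$. However, the analysis requires $\tau<1$. *Which of the two kinds of speed is responsible for this restriction?*

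The effect of the residual is measured by the classical matrix [12, 13]

$$K=-(J^TJ)^{-1}\sum_{l=1}^iF_l(p)\nabla^2F_l(p).$$

Its spectrum $\operatorname{sp}K$ is real, and $\nabla^2f(p)=J^TJ(I-K)$. We call $p$ a *nondegenerate minimizer* if this Hessian is positive definite, that is, if $\operatorname{sp}K\subset(-\infty,1)$. An eigenvalue below $-1$ makes such a minimizer unstable for the Gauss-Newton method and, as we shall see, for TGNWTM.

The matrix $F'(z_n)$ occurs three times in $A_n$. The order $1+\sqrt2$ turns out to depend only on the untransposed occurrence, while the term $\tau\|z_n-p\|$ comes from the transposed ones. We therefore fix weights $\omega_n\in(0,1]$ with $\omega_0=1$ and define

$$
\begin{aligned}
z_n&=\frac{x_n+y_n}2, & B_n&=(1-\omega_n)B_{n-1}+\omega_nF'(z_n),\\
x_{n+1}&=x_n-G_nF(x_n), & y_{n+1}&=x_{n+1}-G_nF(x_{n+1}),
\end{aligned}\tag{1.3}
$$

where $B_0=F'(z_0)$ and $G_n=[B_n^TF'(z_n)]^{-1}B_n^T$. Like (1.2), an iteration needs one new value of $F$, one of $F'$, and one factorization of a $j\times j$ matrix. That matrix is now nonsymmetric, and $B_n$ must be stored.

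Our lower bounds concern $i>j$ and *regular* methods (Definition 3.1). These leave stationary points of nonzero residual fixed and are given by formulas that are differentiable there. They may be nonstationary, have unlimited memory, and use any finite number of values of $F$ per Jacobian. We prove the following.

(a) For $\alpha=0$, method (1.3) has R-order at least $1+\sqrt2$ for every choice of weights.

(b) If $\omega_n\to0$ and $\sum\omega_n=\infty$, it converges locally at every nondegenerate minimizer. Any subexponential rate can be obtained with weights that do not depend on $F$.

(c) No regular method satisfies a local bound $\|x_n-p\|\le Cq^n\|x_0-p\|$ with $q<1$ at every nondegenerate minimizer, even if $C$ and $q$ may depend on the problem.

(d) Suppose a regular method has convergence factor $O(\alpha^\theta)$ per Jacobian, with $\theta>0$, and is stable whenever $\operatorname{sp}K\subset[-\mu,0]$. Then $\theta\le1$ and $\mu\le\mu^*(\theta)$, where $\mu^*$ is given by an explicit equation. In particular,

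$$\mu^*(1)=1,\qquad \mu^*(\tfrac12)=8,\qquad \mu^*(\tfrac13)=9+6\sqrt3 .$$

Every $\mu<\mu^*(\theta)$ is reached by (1.3) with periodic weights. For these $\mu$ we also find the infimum of the worst-case convergence factor.

Thus, among regular methods, Werner's order imposes no restriction on the residual. A factor $O(\alpha)$ already prevents any enlargement of the Gauss-Newton stability interval.

Large residuals are usually treated by line searches [13], switching tests [5] or secant updates [6]. Such adaptive rules are in general not regular, and (c) and (d) say nothing about them. Yudin and Gasnikov [18] prove worst-case complexity bounds for Gauss-Newton-type methods in high dimension, one problem class at a time. Our bounds hold already for one unknown, and relate the behavior of one method on different classes.

Several ingredients have precedents. Generalized inverses other than the Moore-Penrose inverse are used in [11], and averaged derivative matrices are used in [10] to reduce noise. Limits on stabilizing a fixed point by averaging finitely many past states are found in [4]. The extremal problem behind (d) belongs to the theory of incomplete polynomials [8, 15], and such polynomials are applied to linear iterations in [16]. To our knowledge, method (1.3), the reduction of arbitrary regular methods to this extremal problem, and statements (a)–(d) are new.

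Section 2 analyzes method (1.3), Section 3 proves the lower bounds and their sharpness, and Section 4 gives special cases and an example.

## 2. LOCAL CONVERGENCE ANALYSIS

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norms, and $U(p,R)$ is the open ball with center $p$ and radius $R$. We use the conditions $(\mathcal C)$:

$(\mathcal C_1)$ $F$ is twice differentiable on $U(p,R)\subset\Omega$. For some $L,M>0$ it satisfies $\|F''(x)\|\le L$ and $\|F''(x)-F''(y)\|\le M\|x-y\|$ there.

$(\mathcal C_2)$ $J=F'(p)$ has full column rank, and $J^Tr=0$, where $r=F(p)$.

Put $\beta=\|(J^TJ)^{-1}J^T\|$ and $|v|_J=\|Jv\|$, so that $\|v\|\le\beta|v|_J$. The matrix $K$ is self-adjoint for the inner product of $|\cdot|_J$. Denote its extreme eigenvalues by $\lambda_{\min},\lambda_{\max}$ and its spectral radius by $\rho(K)$. Since $|r^TF''(p)[v,v]|\le\alpha L\beta^2|v|_J^2$, we have

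$$\rho(K)\le\alpha\beta^2L. \tag{2.1}$$

For the iterates of (1.3) define

$$d(x)=\|x-p\|,\quad s_n=\max\{d(x_n),d(y_n)\},\quad \delta_n=\|B_n-J\|,\quad h_n=-(J^TJ)^{-1}B_n^Tr .$$

While the iterates stay in $U(p,R)$, the definition of $B_n$ and the relation $J^Tr=0$ give

$$\delta_0\le Ls_0,\qquad \delta_n\le\max\{\delta_{n-1},Ls_n\},\qquad \|h_n\|\le\alpha\beta^2\delta_n. \tag{2.2}$$

Expanding $F'(z_n)^Tr$ at $p$ gives

$$h_n=(1-\omega_n)h_{n-1}+\omega_n\big[K(z_n-p)+O(s_n^2)\big], \tag{2.3}$$

where the first term is absent for $n=0$ and the $O$-constant is at most $\alpha\beta^2M/2$.

**Lemma 2.1.** *Suppose that $(\mathcal C)$ holds. There are $\varepsilon_0,c_0>0$, independent of $n$ and of the weights, with the following property. If $s_n,\delta_n\le\varepsilon_0$, then $x_{n+1}$ and $y_{n+1}$ are well defined and*

$$\|v-p-h_n\|\le c_0\big((\delta_n+s_n)\|h_n\|+s_n^2\big)\quad\text{for } v\in\{x_{n+1},y_{n+1},z_{n+1}\}. \tag{2.4}$$

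*If moreover $\alpha=0$, then*

$$d(x_{n+1})\le c_0\big(d(x_n)^3+d(x_n)d(y_n)\big),\qquad d(y_{n+1})\le c_0s_nd(x_{n+1}). \tag{2.5}$$

*Proof.* We have $B_n^TF'(z_n)=J^TJ+O(\delta_n+s_n)$. For small $\varepsilon_0$ this matrix is invertible, $\|G_n\|\le2\beta$, and

$$-G_nr=[B_n^TF'(z_n)]^{-1}J^TJh_n=h_n+O\big((\delta_n+s_n)\|h_n\|\big).$$

For $v\in U(p,R)$ put $\Delta_n(v)=F(v)-r-F'(z_n)(v-p)$. Since $G_nF'(z_n)=I$ and $F'$ is $L$-Lipschitz,

$$v-G_nF(v)-p=-G_nr-G_n\Delta_n(v),\qquad \|\Delta_n(v)\|\le Ld(v)\big(\tfrac12d(v)+s_n\big). \tag{2.6}$$

Taking $v=x_n$ proves (2.4) for $x_{n+1}$. In particular $d(x_{n+1})=O(\|h_n\|+s_n^2)$, which is $O(\delta_n+s_n)$ by (2.2). Hence $x_{n+1}\in U(p,R)$ for small $\varepsilon_0$, and

$$\Delta_n(x_{n+1})=O\big((\|h_n\|+s_n^2)(\delta_n+s_n)\big).$$

Taking $v=x_{n+1}$ in (2.6) now proves (2.4) for $y_{n+1}$. The estimate for $z_{n+1}$ follows by averaging.

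Let $\alpha=0$. The error bound for the midpoint rule and the identity $z_n-\frac{x_n+p}2=\frac{y_n-p}2$ give

$$\|\Delta_n(x_n)\|\le\frac M{24}d(x_n)^3+\frac L2d(x_n)d(y_n).$$

With (2.6), this is the first estimate in (2.5). It implies $d(x_{n+1})\le s_n$ for small $\varepsilon_0$. Then (2.6) with $v=x_{n+1}$ gives the second estimate. $\square$

By induction, (2.2) and (2.4) show that for each fixed $N$ and all sufficiently small $s_0$, the first $N$ steps are well defined and

$$s_n+\delta_n+|h_n|_J\le C_Ns_0\qquad(0\le n\le N). \tag{2.7}$$

**Theorem 2.2.** *Suppose that $(\mathcal C)$ holds with $\alpha=0$. There are $\varepsilon,c_1>0$, independent of the weights, such that for $s_0\le\varepsilon$ method (1.3) is well defined, converges to $p$, and satisfies*

$$s_{n+1}\le c_1s_n^2s_{n-1}\qquad(n\ge1).$$

*Its R-order is at least $1+\sqrt2$.*

*Proof.* Put $c_1=c_0(1+c_0)$. Choose $\varepsilon\le\min\{1,\varepsilon_0,\varepsilon_0/L,1/(4c_0)\}$ with $c_1\varepsilon^2<1$.

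If $s_0,\dots,s_n\le\varepsilon$, then $\delta_n\le\varepsilon_0$ by (2.2). So (2.5) gives $d(y_{n+1})\le d(x_{n+1})\le s_n/2$. By induction the method is well defined and $s_n$ decreases to zero. For $n\ge1$, (2.5) also gives $d(y_n)\le c_0s_{n-1}s_n$, and therefore

$$s_{n+1}\le c_0(s_n^3+c_0s_n^2s_{n-1})\le c_1s_n^2s_{n-1}.$$

The numbers $v_n=\sqrt{c_1}\,s_n$ are less than one and satisfy $v_{n+1}\le v_n^2v_{n-1}$. Let $\kappa=1+\sqrt2$, and choose $\xi<1$ with $v_n\le\xi^{\kappa^n}$ for $n=0,1$. Since $\kappa^2=2\kappa+1$, the same bound holds for all $n$. $\square$

The next theorem places no restriction on $\alpha$.

**Theorem 2.3.** *Suppose that $(\mathcal C)$ holds and $\lambda_{\max}<1$. Let $c$ satisfy*

$$0<c<\min\{1,1-\lambda_{\max}\},\qquad (1+c-\lambda_{\min})\limsup_{n\to\infty}\omega_n<2. \tag{2.8}$$

*Then there are $\varepsilon,C>0$ such that for $s_0\le\varepsilon$ method (1.3) is well defined and*

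$$s_n\le Cs_0\prod_{k=1}^n(1-c\omega_k)\qquad(n\ge0). \tag{2.9}$$

*Proof.* Choose $c'>c$ that also satisfies (2.8). Choose $N$ such that $(1+c'-\lambda_{\min})\omega_n\le2$ for $n>N$. For such $n$ and $\lambda\in\operatorname{sp}K$ we have $|1-\omega_n+\omega_n\lambda|\le1-c'\omega_n$. Since $K$ is self-adjoint for $|\cdot|_J$,

$$|(1-\omega_n)v+\omega_nKv|_J\le(1-c'\omega_n)|v|_J\qquad(n>N). \tag{2.10}$$

Put $\Gamma=2\beta/(1-c)$, $\eta=C's_0$ and $\eta_n=\eta\prod_{k=N+1}^n(1-c\omega_k)$. We show that

$$|h_n|_J\le\eta_n,\qquad s_n\le\Gamma\eta_n,\qquad\delta_n\le L\Gamma\eta\qquad(n\ge N). \tag{2.11}$$

By (2.7), we can fix $C'$ so that (2.11) holds for $n=N$.

Assume (2.11) for some $n\ge N$. The constants below do not depend on $n$ or $\eta$, so a single smallness condition on $s_0$ serves for all $n$. Lemma 2.1 applies and shows that each of $x_{n+1}-p$, $y_{n+1}-p$, $z_{n+1}-p$ equals $h_n+O(\eta\eta_n)$. Since $\eta_{n+1}\ge(1-c)\eta_n$, for small $\eta$ we obtain

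$$s_{n+1}\le2\beta\eta_n\le\Gamma\eta_{n+1}.$$

Then $\delta_{n+1}\le L\Gamma\eta$ by (2.2). Finally, (2.3) and (2.10) give

$$|h_{n+1}|_J\le(1-c'\omega_{n+1})\eta_n+\omega_{n+1}O(\eta\eta_n)\le(1-c\omega_{n+1})\eta_n=\eta_{n+1}$$

for small $\eta$. This proves (2.11). Together with (2.7), it implies (2.9). $\square$

**Corollary 2.4.** *If $\omega_n\to0$ and $\sum\omega_n=\infty$, then (1.3) converges locally at every nondegenerate minimizer satisfying $(\mathcal C)$. Given positive numbers $\gamma_n$ with $\gamma_n^{1/n}\to1$, such weights can be chosen, independently of $F$, so that $s_n\le C\gamma_ns_0$ for small $s_0$ at each of these minimizers. The constant $C$ and the neighborhood depend on the problem.*

*Proof.* The first assertion follows from (2.9). For the second, put

$$b_n=\sup_{k\ge n}\frac{1+|\log\gamma_k|}k,\qquad\omega_n=\min\{1,\sqrt{b_n}\}\qquad(n\ge1).$$

These weights are nonincreasing, tend to zero, and satisfy $\omega_n\ge n^{-1/2}$. For fixed $c>0$ and large $n$,

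$$c\sum_{k=1}^n\omega_k\ge cn\sqrt{b_n}\ge nb_n\ge|\log\gamma_n|.$$

Hence the product in (2.9) is at most $\gamma_n$ for large $n$. $\square$

For periodic weights the convergence factor can be computed exactly.

**Proposition 2.5.** *Suppose that $(\mathcal C)$ holds and $\omega_{n+\ell}=\omega_n$ for all $n\ge0$. Put*

$$P(\lambda)=\prod_{k=0}^{\ell-1}(1-\omega_k+\omega_k\lambda),\qquad q_*=\max_{\lambda\in\operatorname{sp}K}|P(\lambda)|^{1/\ell}.$$

*If $q_*<q<1$, then $s_n\le Cq^ns_0$ for all $n$ and all sufficiently small $s_0$. No such estimate holds for $d(x_n)$ with $q<q_*$, even if $y_0=x_0$.*

*Proof.* By (2.3), (2.4) and (2.7), we have $h_0=K(z_0-p)+O(s_0^2)$ and

$$h_n=\big((1-\omega_n)I+\omega_nK\big)h_{n-1}+O(s_0^2)\qquad(1\le n<\ell).$$

Thus both $x_\ell-p$ and $y_\ell-p$ equal $P(K)(z_0-p)+O(s_0^2)$. The operator norm of $P(K)$ for $|\cdot|_J$ is $q_*^\ell$. So, for small $s_0$, one period multiplies $\max\{|x_0-p|_J,|y_0-p|_J\}$ by at most $q^\ell$. Since $\omega_\ell=1$, the method restarts after each period. Estimate (2.7) covers the intermediate steps, and the first assertion follows.

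If $y_0=x_0$, the derivative of $x_{k\ell}$ with respect to $x_0$ at $p$ is $P(K)^k$. Its norm is at least $q_*^{k\ell}$, which proves the second assertion. $\square$

## 3. LOWER BOUNDS AND OPTIMALITY

Fix $i>j\ge1$. By a *problem* we mean a pair $(F,p)$ that satisfies $(\mathcal C)$ with $\alpha>0$.

A *method* starts from a point $x_0$ and evaluates $F$ and $F'$ in a prescribed order. It returns the approximation $x_n$ after finitely many evaluations, at most $n$ of which are evaluations of $F'$. Each evaluation point and each $x_n$ is given by a *rule*, that is, a function of $x_0$ and of the values obtained so far. The rules may change from step to step, but do not otherwise depend on $F$.

**Definition 3.1.** A method is *regular* if, for every problem $(F,p)$, the run that starts at $x_0=p$ has two properties:

(i) all evaluation points and all $x_n$ equal $p$;

(ii) each rule is defined near the argument it receives in this run, and is differentiable at that argument.

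Methods (1.2) and (1.3), started with $y_0=x_0$, are regular. So are the Gauss-Newton method with prescribed step lengths, its multistep versions with a frozen Jacobian, and the Levenberg-Marquardt method whose parameter is a nonnegative differentiable function of $\|F(x_n)\|$.

**Definition 3.2.** The *convergence factor* $q(F,p)$ of a method is the infimum of the numbers $q>0$ for which there are $C,\varepsilon>0$ with

$$d(x_n)\le Cq^nd(x_0)\quad\text{for all } n\ge0 \text{ and all } x_0\in U(p,\varepsilon). \tag{3.1}$$

The infimum of the empty set is $\infty$. The method is *stable* at $p$ if (3.1) holds with $q=1$.

**Definition 3.3.** A method has *residual exponent* $\theta>0$ if for every $\Lambda\ge1$ there are $C,\alpha_0>0$ such that $q(F,p)\le C\alpha^\theta$ for all problems with $R=1$, $\alpha\le\alpha_0$ and $\|J\|,\beta,L,M\le\Lambda$.

For $0<\theta\le1$ and $\mu>0$ define, with the convention $0^0=1$,

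$$Q(\theta,\mu)=\mu\,\frac{(t+\theta)^{1+\theta}(t-\theta)^{1-\theta}}{(1+t)^2},\qquad t=\sqrt{\frac{1+\theta^2\mu}{1+\mu}}. \tag{3.2}$$

Since $t^2-\theta^2=(1-\theta^2)/(1+\mu)$, the function $Q$ is continuous in $\theta\in(0,1]$, and $Q(1,\mu)=\mu$. Since $1-t^2=\mu(t^2-\theta^2)$, we also have

$$Q(\theta,\mu)=\frac{1-t}{1+t}\Big(\frac{t+\theta}{t-\theta}\Big)^\theta\qquad(0<\theta<1). \tag{3.3}$$

The proof of Lemma 3.6 shows that $Q(\theta,\cdot)$ increases strictly from $0$ to $\infty$. Let $\mu^*(\theta)$ be the unique solution of $Q(\theta,\mu)=1$.

We test methods on the quadratic mappings

$$F_{\alpha,\lambda}(w)=\Big(w_1,\dots,w_j,\ \alpha-\frac{\lambda w_1^2}{2\alpha},\ 0,\dots,0\Big)^T,\qquad\alpha>0,\ \lambda\in\mathbb R.$$

At $p=0$ the residual norm is $\alpha$, and $\|J\|=\beta=1$. The second derivative is constant, of norm $|\lambda|/\alpha$, and $K=\operatorname{diag}(\lambda,0,\dots,0)$.

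We need three lemmas. For an interval $I$, write $\|P\|_I=\max_I|P|$.

**Lemma 3.4.** *Fix a regular method and $\alpha>0$. There are real polynomials $P_n$ with $\deg P_n\le n$ and $P_n(1)=1$ such that, whenever (3.1) holds for $(F_{\alpha,\lambda},0)$, we have $|P_n(\lambda)|\le Cq^n$ for all $n$.*

*Proof.* Let $e_k$ denote the coordinate vectors. Start the method at $x_0=\xi e_1$. By regularity and the chain rule, every point that it computes is differentiable in $\xi$ at $\xi=0$. Let $P_n(\lambda)$ be the first component of the derivative of $x_n$.

The run with $\xi=0$ receives the same values $r$ and $J$ for all $\lambda$. Hence the derivatives of the rules do not depend on $\lambda$. If an evaluation point has derivative $v$, then the value of $F$ there has derivative $Jv$, and the value of $F'$ has derivative $-(\lambda/\alpha)v_1e_{j+1}e_1^T$. By induction, all derivatives are polynomials in $\lambda$. Their largest degree increases only at an evaluation of $F'$, and then by at most one. Thus $\deg P_n\le n$. Dividing (3.1) by $|\xi|$ and letting $\xi\to0$ gives the stated bound.

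It remains to compute $P_n(1)$. The mapping

$$\widetilde F(w)=\big(\alpha\sin(w_1/\alpha),\,w_2,\dots,w_j,\,\alpha\cos(w_1/\alpha),\,0,\dots,0\big)^T$$

has the same value and the same first two derivatives at $0$ as $F_{\alpha,1}$. So it produces the same derivative of $x_n$. Its Jacobian has orthonormal columns, and $\|\widetilde F(w)\|^2=\alpha^2+w_2^2+\dots+w_j^2$. Hence $(\widetilde F,\xi e_1)$ is a problem for every $\xi$. Property (i) gives $x_n=\xi e_1$ for $\widetilde F$, and so $P_n(1)=1$. $\square$

The next lemma is a special case of Leja's polynomial lemma [9]. It allows the constants in (3.1) to depend on the problem in any way.

**Lemma 3.5.** *Let $I$ be a compact interval of positive length, and let $P_n$ be real polynomials with $\deg P_n\le n$. If $\sup_nq^{-n}|P_n(\lambda)|<\infty$ for each $\lambda\in I$, then $\|P_n\|_I=O(\tilde q^{\,n})$ for every $\tilde q>q$.*

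*Proof.* We may assume $I=[-1,1]$. The closed sets $\{\lambda\in I:\sup_nq^{-n}|P_n(\lambda)|\le k\}$ increase to $I$, so their measures $2-\varepsilon_k$ tend to $2$.

The Remez inequality [2, Section 5.1] states the following. If a real polynomial of degree at most $n$ is bounded by $1$ on a subset of $I$ of measure at least $2-\varepsilon$, then it is bounded on $I$ by $T_n\big(\frac{2+\varepsilon}{2-\varepsilon}\big)$, where $T_n$ is the Chebyshev polynomial. Therefore

$$\|P_n\|_I\le kq^n\Big(v_k+\sqrt{v_k^2-1}\Big)^n,\qquad v_k=\frac{2+\varepsilon_k}{2-\varepsilon_k}.$$

Since $v_k\to1$, it suffices to fix a large $k$. $\square$

The third lemma is a form of the classical sharp growth estimate for incomplete polynomials [8, 15]; see also [14]. We include a proof in our normalization.

**Lemma 3.6.** *Let $0<\theta<1$ and $\mu>0$.*

*(a) If $\deg P\le n$ and $P$ vanishes at $0$ to order at least $\theta n$, then $\|P\|_{[-\mu,0]}\ge Q(\theta,\mu)^n|P(1)|$.*

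*(b) For every $q>Q(\theta,\mu)$ there is a polynomial $P$ of some degree $\ell\ge1$ with $P(1)=1$ and $\|P\|_{[-\mu,0]}<q^\ell$. All its zeros lie in $[-\mu,0]$, and at least $\theta\ell$ of them equal $0$.*

*Proof.* Let $E=[-\mu,-\theta^2\mu]$. The function

$$t(\lambda)=\sqrt{\frac{\lambda+\theta^2\mu}{\lambda+\mu}}$$

maps the complement of $E$ in the Riemann sphere conformally onto the right half-plane, with $t(\infty)=1$ and $t(0)=\theta$. Put

$$u(\lambda)=\log\Big|\frac{1+t(\lambda)}{1-t(\lambda)}\Big|-\theta\log\Big|\frac{t(\lambda)+\theta}{t(\lambda)-\theta}\Big|.$$

This function is harmonic off $E\cup\{0,\infty\}$ and extends continuously by zero to $E$. Moreover, $u-\theta\log|\lambda|$ is harmonic near $0$, and $u-\log|\lambda|$ is harmonic near $\infty$. By (3.3), $e^{-u(1)}=Q(\theta,\mu)$.

Locally, $u$ is the real part of a holomorphic function with derivative

$$\Big(\frac2{1-t^2}+\frac{2\theta^2}{t^2-\theta^2}\Big)t'(\lambda)=\frac{t(\lambda)}\lambda. \tag{3.4}$$

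Hence $u$ decreases on $(-\theta^2\mu,0)$, so $u\le0$ on $[-\mu,0]$. Also, $u$ increases strictly from $-\infty$ to $\infty$ on $(0,\infty)$. Since $u$ depends on $\lambda$ and $\mu$ only through $\lambda/\mu$, this proves the monotonicity of $Q(\theta,\cdot)$ stated above.

(a) The function $\log|P|-nu$ is subharmonic on the complement of $E$, including at $0$ and $\infty$. By the maximum principle, $\log|P(1)|-nu(1)\le\log\|P\|_E$.

(b) The function $(t(\lambda)-\theta)/\lambda$ is holomorphic off $E$, vanishes at infinity, and has at worst an inverse square root singularity at an endpoint of $E$. Cauchy's formula, with the contour contracted to $E$, gives

$$\frac{t(\lambda)-\theta}\lambda=\int_E\frac{d\sigma(x)}{\lambda-x},\qquad d\sigma(x)=\frac{|t(x)|}{\pi|x|}\,dx .$$

Letting $\lambda\to\infty$ shows that $\sigma$ has mass $1-\theta$. Let $\nu$ be the probability measure obtained by adding to $\sigma$ an atom of mass $\theta$ at $0$. By (3.4), for some constant $b$,

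$$\int\log|\lambda-x|\,d\nu(x)=u(\lambda)+b .$$

This identity extends to $E$ by continuity, because the density of $\sigma$ belongs to $L^{3/2}$ and so its potential is continuous.

Choose monic polynomials $W_\ell$ of degree $\ell$, with $\lceil\theta\ell\rceil$ zeros at $0$ and the others at equally spaced quantiles of $\sigma$. Their normalized zero counting measures converge weakly to $\nu$. Thus $\ell^{-1}\log W_\ell(1)\to u(1)+b$.

The kernel $\log|\lambda-x|$ is upper semicontinuous. So, along any subsequence on which points $\lambda_\ell\in[-\mu,0]$ converge to some $\lambda$,

$$\limsup\ \ell^{-1}\log|W_\ell(\lambda_\ell)|\le u(\lambda)+b\le b.$$

Apply this to points where $|W_\ell|$ attains its maximum on $[-\mu,0]$. It follows that $P=W_\ell/W_\ell(1)$ has the required properties for large $\ell$. $\square$

We can now determine the trade-off between small and large residuals.

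**Theorem 3.7.** *(a) If a regular method has residual exponent $\theta$, then $\theta\le1$, and for every $\mu>0$*

$$\sup\{q(F,p):\ (F,p)\text{ is a problem with }\operatorname{sp}K\subset[-\mu,0]\}\ \ge\ Q(\theta,\mu). \tag{3.5}$$

*In particular, if the method is stable for all these problems, then $\mu\le\mu^*(\theta)$.*

*(b) Let $0<\theta\le1$, $0<\mu<\mu^*(\theta)$ and $Q(\theta,\mu)<q<1$. There are periodic weights for which method (1.3) has the following properties under $(\mathcal C)$:*

- *it has residual exponent $\theta$;*
- *$q(F,p)\le q$ whenever $\operatorname{sp}K\subset[-\mu,0]$;*
- *$q(F,p)<1$ whenever $\operatorname{sp}K\subset[-\mu,1)$;*
- *its R-order is at least $1+\sqrt2$ whenever $\alpha=0$.*

*Proof.* (a) Take $C,\alpha_0$ from Definition 3.3 with $\Lambda=1$. Fix $0<\theta'<\theta$ and $\mu,q>0$. Then fix $\alpha\le\min\{1,\alpha_0\}$ so small that

$$\chi:=9C(1+\mu)\alpha^{\theta-\theta'}<\min\{1,q\}.$$

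Let $P_n$ be the polynomials of Lemma 3.4 for this $\alpha$. We first show that their terms of low degree are negligible.

For $|\lambda|\le\alpha$, Definition 3.3 applies to $F_{\alpha,\lambda}$. So $|P_n(\lambda)|=O((2C\alpha^\theta)^n)$ for each such real $\lambda$. By Lemma 3.5,

$$\|P_n\|_{[-\alpha,\alpha]}\le C_1(3C\alpha^\theta)^n,$$

with $C_1$ independent of $n$. By Bernstein's growth inequality, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n\le3^n$ on the unit circle. Cauchy's estimate then bounds the coefficient of $\lambda^k$ in $P_n$ by $C_1(9C\alpha^\theta)^n\alpha^{-k}$.

Let $H_n$ be the sum of the terms of $P_n$ of degree $k<\theta'n$. For these terms $\alpha^{-k}\le\alpha^{-\theta'n}$ and $k\le n$. Hence

$$|H_n(\lambda)|\le(n+1)C_1\chi^n\qquad(|\lambda|\le1+\mu). \tag{3.6}$$

In particular, $H_n(1)\to0$. If $\theta>1$, we could take $\theta'>1$. Then $H_n=P_n$ for $n\ge1$, which contradicts $P_n(1)=1$. So $\theta\le1$.

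If the supremum in (3.5) is infinite, there is nothing more to prove. Otherwise, take the number $q$ above to be larger than this supremum. Lemmas 3.4 and 3.5 give $\|P_n\|_{[-\mu,0]}=O(\tilde q^{\,n})$ for every $\tilde q>q$. The polynomial $P_n-H_n$ vanishes at $0$ to order at least $\theta'n$. By Lemma 3.6(a) and (3.6),

$$Q(\theta',\mu)^n\,|1-H_n(1)|\le\|P_n-H_n\|_{[-\mu,0]}=O(\tilde q^{\,n}).$$

Thus $Q(\theta',\mu)\le q$. Letting $\theta'$ increase to $\theta$ and $q$ decrease to the supremum proves (3.5). If the method is stable for all these problems, the supremum is at most $1$, and so $\mu\le\mu^*(\theta)$.

(b) If $\theta=1$, take $\ell=1$ and $P(\lambda)=\lambda$. Otherwise, take $P$ from Lemma 3.6(b). List its zeros as $\zeta_0=0,\zeta_1,\dots,\zeta_{\ell-1}$, put $\omega_k=1/(1-\zeta_k)\in(0,1]$, and extend the weights periodically. Since

$$1-\omega_k+\omega_k\lambda=\frac{\lambda-\zeta_k}{1-\zeta_k},$$

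$P$ is the polynomial of Proposition 2.5. We have $|P|<q^\ell$ on $[-\mu,0]$ and $0\le P<1$ on $[0,1)$. This proves the second and third properties.

For $\lambda\in[-1,1]$, each factor of $P$ has modulus at most $1$, and at least $\theta\ell$ factors equal $\lambda$. Proposition 2.5 and (2.1) therefore give

$$q(F,p)\le\rho(K)^\theta\le(\alpha\beta^2L)^\theta\quad\text{whenever }\alpha\beta^2L<1.$$

This proves the first property. The fourth is Theorem 2.2. $\square$

The last theorem shows that the subexponential rates of Corollary 2.4 cannot be replaced by geometric ones, for (1.3) or for any other regular method.

**Theorem 3.8.** *Let $\alpha>0$, and suppose that a regular method is stable for $(F_{\alpha,\lambda},0)$ for every $\lambda\le0$. Then $q(F_{\alpha,\lambda},0)=1$ for almost every $\lambda\le0$. In particular, no regular method has $q(F,p)<1$ at every nondegenerate minimizer.*

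*Proof.* Let $P_n$ be as in Lemma 3.4. Every $\lambda\le0$ with $q(F_{\alpha,\lambda},0)<1$ belongs to one of the closed sets

$$S_k=\{\lambda\in[-k,0]:\ |P_n(\lambda)|\le ke^{-n/k}\text{ for all }n\},\qquad k=1,2,\dots$$

It suffices to show that each $S_k$ has measure zero.

Fix $k$, $\mu>k$ and $\eta>0$. By stability and Lemma 3.5, $\|P_n\|_{[-\mu,0]}\le Ce^{\eta n}$ for some $C\ge k$. Let $g_\mu$ be the Green function of the complement of $[-\mu,0]$ with pole at infinity, and let $m_\mu$ be the harmonic measure of this domain at the point $1$. The standard formulas for an interval [14] are

$$g_\mu(1)=\log\frac{\sqrt{1+\mu}+1}{\sqrt{1+\mu}-1},\qquad dm_\mu(\lambda)=\sqrt{\frac{1+\mu}{\lambda+\mu}}\ \frac{d\lambda}{\pi(1-\lambda)\sqrt{|\lambda|}} .$$

The function $\log|P_n|-ng_\mu$ is subharmonic off $[-\mu,0]$, including at infinity. Hence

$$0=\log|P_n(1)|\le ng_\mu(1)+\int\log|P_n|\,dm_\mu\le ng_\mu(1)+\log C+\eta n-\frac nk\,m_\mu(S_k).$$

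Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. Since $(1+\mu)/(\lambda+\mu)\ge1$ on $(-\mu,0]$, we obtain

$$\int_{S_k}\frac{d\lambda}{\pi(1-\lambda)\sqrt{|\lambda|}}\le m_\mu(S_k)\le kg_\mu(1).$$

The right side tends to zero as $\mu\to\infty$. Therefore $S_k$ has measure zero. $\square$

## 4. SPECIAL CASES AND APPLICATIONS

**Remark 4.1.** (a) The choice $\omega_n\equiv1$ gives TGNWTM. By Proposition 2.5, its convergence factor is exactly $\rho(K)$ when $\rho(K)<1$, and it is not stable when $\rho(K)>1$. By Theorem 3.7, no regular method with residual exponent $1$ has a worst-case factor below $\mu$ on the problems with $\operatorname{sp}K\subset[-\mu,0]$. In this class, additional substeps, memory or higher order cannot improve on TGNWTM in that respect.

(b) If $\omega_n=\omega$ for $n\ge1$, then (1.3) is a stationary iteration. It converges linearly whenever $\operatorname{sp}K\subset(1-2/\omega,1)$, by Theorem 2.3, and has R-order at least $1+\sqrt2$ for $\alpha=0$. Multiplying the Gauss-Newton step by a constant $\omega<1$ gives the same interval, but only linear convergence for $\alpha=0$.

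(c) If $i=j$, then $G_n=F'(z_n)^{-1}$ near $p$, and (1.3) is Werner's method for every choice of weights.

(d) Theorem 3.7 measures the residual by $K$. The problems that force (3.5) may have small $\alpha$ and large $L$. However, $F_{\alpha,\lambda}(w)=\alpha F_{1,\lambda}(w/\alpha)$. So for methods that are invariant under rescaling of $x$ and $F$, the same bound holds with any prescribed value of $\alpha$.

**Remark 4.2.** For $0<\theta<1$, (3.2) and (3.3) give

$$\mu^*(\theta)=\frac{1-t^2}{t^2-\theta^2},\qquad\text{where } t\in(\theta,1)\text{ solves }\ \operatorname{artanh}t=\theta\operatorname{artanh}\frac\theta t .$$

For $\theta=\frac12$ the equation reduces to $3t^2=1$, so $\mu^*=8$. For $\theta=\frac13$ it reduces to $3t^4+6t^2=1$, so $\mu^*=9+6\sqrt3$.

To find the behavior as $\theta\to0$, substitute $t=\theta v$. The equation becomes $\theta^{-1}\operatorname{artanh}(\theta v)=\operatorname{artanh}(1/v)$. Its left side increases in $v$ and tends to $v$, and its right side decreases in $v$. So $v$ tends to the positive root $v_0=1.1996\ldots$ of $v\tanh v=1$, and

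$$\lim_{\theta\to0}\theta^2\mu^*(\theta)=\frac1{v_0^2-1}=2.276\ldots$$

**Example 4.3.** Consider the standard test problem

$$F(x)=(x+1,\ \lambda x^2+x-1)^T,\qquad p=0;$$

see [3] for background on large-residual examples. Here $r=(1,-1)^T$, $J=(1,1)^T$ and $K=\lambda$. Thus $p$ is a nondegenerate minimizer exactly when $\lambda<1$.

TGNWTM is not stable for $\lambda<-1$. The alternating weights $1,\frac15,1,\frac15,\dots$ give

$$P(\lambda)=\frac{\lambda(\lambda+4)}5 .$$

By Proposition 2.5, method (1.3) then converges locally for all $-5<\lambda<1$, with factor $|P(\lambda)|^{1/2}$. This method has residual exponent $\frac12$. By Theorem 3.7, longer periods extend the interval to $[-\mu,1)$ for any $\mu<8$ with the same exponent. For $\mu>8$, no regular method with this exponent is stable on all problems with $\operatorname{sp}K\subset[-\mu,0]$.

Finally, the weights $\omega_n=1/\log(n+e)$ give local convergence for every $\lambda<1$. For each $0<c<\min\{1,1-\lambda\}$, Theorem 2.3 yields

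$$s_n\le Cs_0\exp\Big(-\frac{cn}{\log(n+e)}\Big).$$

With either choice of weights, the same iteration has R-order at least $1+\sqrt2$ on zero-residual problems satisfying $(\mathcal C)$.
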